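# The Split Equality Variational Inequality Problem with Unbounded Delays and Application

Claude

*Autonomous unpublished manuscript*

**Abstract** The Halpern-type method of Chaichuay and Kangtunyakarn for the split equality variational inequality problem uses the current vectors $Ax_n$ and $By_n$ at every step. We show that outdated vectors suffice. For a consistent problem with inverse strongly monotone mappings, and for independent identically distributed delays of finite mean, the method converges in mean square to the solution nearest to the anchor. Every coupling step $0<\gamma<1/\max\{\|A\|^2,\|B\|^2\}$ is allowed, whatever the law of the delays. Convergence is almost sure for the anchor weights $(n+1)^{-r}$, $0<r\le1$. Independent losses of messages, with any probability below one, are also covered. Finiteness of the mean is necessary, and the step bound cannot be raised. For $r<1$ we also prove convergence under deterministic delays $o(n^{1-r})$ when the messages are read consecutively, and this exponent is sharp.

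**MSC:** 47H10; 47J25; 90C33

**Keywords:** split equality variational inequality problem; Halpern iteration; unbounded delays

## 1. Introduction

The following notation is fixed.

i) $H_1,H_2,H_3$ are real Hilbert spaces, $C_i\subseteq H_i$ is nonempty, closed and convex, and $P_C$ is the metric projection onto $C$.

ii) $A:H_1\to H_3$ and $B:H_2\to H_3$ are bounded and linear, $\lambda_A=\|A\|^2$, $\lambda_B=\|B\|^2$ and $L=\max\{\lambda_A,\lambda_B\}$.

iii) $F(T)$ is the fixed point set of $T$, and $VI(C,f)=\{x\in C:\langle fx,y-x\rangle\ge0\ \forall y\in C\}$.

iv) Weak convergence is written $\rightharpoonup$. Probability and expectation are written $\mathbb P$ and $\mathbb E$.

The split feasibility problem of Censor and Elfving [1] asks for $x\in C_1$ with $Ax\in C_2$. It led to the split equality problem [2], which asks for $x\in C_1$ and $y\in C_2$ with $Ax=By$, and to the split variational inequality problem [3]. Chaichuay and Kangtunyakarn [4] studied *the split equality variational inequality problem (SEVIP)*: given mappings $A^1,A^2$, find a point of
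$$\Omega=\{(x,y):x\in VI(C_1,A^1),\ y\in VI(C_2,A^2),\ Ax=By\}.$$

Recall that $f$ is $\beta$-inverse strongly monotone if $\langle fx-fy,x-y\rangle\ge\beta\|fx-fy\|^2$ for all $x,y$. Consider the following iteration of Halpern type [5]:
$$\begin{cases}u_n=x_n-\gamma_nA^*(Ax_n-By_{\sigma_n}),\\ x_{n+1}=\alpha_nu+(1-\alpha_n)T_1u_n,\\ v_n=y_n+\gamma_nB^*(Ax_{\tau_n}-By_n),\\ y_{n+1}=\alpha_nv+(1-\alpha_n)T_2v_n,\end{cases}\tag{1.1}$$
where $\sigma_n,\tau_n\in\{1,\dots,n\}$. We call $n-\sigma_n$ and $n-\tau_n$ the *delays*. The main theorem of [4] treats zero delays. In corrected form it reads as follows.

**Theorem 1.1** (See [4]). *Let $A^i:H_i\to H_i$ be $\beta$-inverse strongly monotone, $0<\lambda_i<2\beta$, $T_i=P_{C_i}(I-\lambda_iA^i)$ and $\Omega\ne\emptyset$. Let $\alpha_n\in[0,1]$, $\alpha_n\to0$, $\sum\alpha_n=\infty$, and let $\{\gamma_n\}$ lie in a compact subset of $(0,2/(\lambda_A+\lambda_B))$. If $\sigma_n=\tau_n=n$, then $(x_n,y_n)\to P_\Omega(u,v)$.*

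**Remark 1.2.** The limit stated in [4] is $(P_{VI(C_1,A^1)}u,P_{VI(C_2,A^2)}v)$. This point is not in $\Omega$ when $H_i=C_i=\mathbb R$, $A=B=I$, $A^i=0$ and $u\ne v$.

The endpoints $\lambda_i=0$ and $\lambda_i=2\beta$, admitted in [4], must also be excluded. The first removes $A^i$ from the iteration. For the second, take the same spaces with $A^i=I$, $\lambda_i=2$, $u=v=1$, $x_1=y_1=-1$ and $\alpha_n=0$ for even $n$. Then $x_n=(-1)^n$.

Later work on split problems weakened the assumptions on the mappings, for instance to pseudomonotone and non-Lipschitz ones [6, 7]. Those methods also use current information. If $x$ and $y$ belong to different agents, each agent must then wait for the other at every step.

Delays have been studied for other iterations. Peng et al. [8] treated bounded delays, and Hannah and Yin [9] unbounded ones. For general nonexpansive mappings they obtain weak convergence, with steps restricted by the size or the law of the delays. Combettes and Eckstein [10] obtain strong convergence, with bounded delays and a step that coordinates all blocks. Steps independent of delays or losses are known for several finite-dimensional methods [11, 12, 13].

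Our purpose is to obtain, for (1.1) itself, convergence in norm in arbitrary Hilbert spaces, with unbounded delays and with steps that do not depend on the delays. We know of no earlier result for the SEVIP with these three properties. Theorem 3.1 gives mean square convergence under the conditions (D1)–(D3) below. It contains Theorem 1.1 and also applies to a standard class of non-Lipschitz pseudomonotone mappings. For nonexpansive $T_i$ and regular weights $\alpha_n$, Theorem 3.2 gives almost sure convergence and Theorem 3.3 treats growing deterministic delays. Examples 3.5–3.7 show the sharpness of the main restrictions.

The proofs start from inequality (3.1) of [4]. Adding the energy of the messages in transit to a Lyapunov function is a known device in control theory, used for constant delays in [14]. Comparison with a regularization path goes back to [5]. The difficulty here is that the anchor damps only the current iterate, and does so at a vanishing rate.

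## 2. Preliminaries

A mapping $T$ of a Hilbert space into itself has *property (Q)* if $F(T)\neq\emptyset$, there is $\kappa>0$ with
$$\|Tx-q\|^2\le\|x-q\|^2-\kappa\|x-Tx\|^2\quad\text{for all }x\text{ and all }q\in F(T),$$
and $I-T$ is demiclosed at $0$. The last condition means that $x_n\rightharpoonup x$ and $x_n-Tx_n\to0$ imply $x\in F(T)$. It holds for every nonexpansive mapping, and (Q) implies that $F(T)$ is closed and convex [15].

For $T_1,T_2$ with property (Q), define on $H_1\times H_2$
$$T(x,y)=(T_1x,T_2y),\qquad G(x,y)=Ax-By,\qquad \Omega=F(T)\cap\ker G.$$
Then $T$ has property (Q). We always assume $\Omega\ne\emptyset$, and we write
$$z_0=(u,v),\quad p=(x^*,y^*)=P_\Omega z_0,\quad z_n=(x_n,y_n),\quad w_n=(u_n,v_n)\quad(n\ge1).$$

Convexity of $\|\cdot\|^2$ gives
$$(1+\alpha)\|(1-\alpha)X+Y\|^2\le\|X\|^2+\tfrac2\alpha\|Y\|^2\qquad(0<\alpha\le1).\tag{2.1}$$

**Lemma 2.1** (See [4, (3.1)]). *For $x\in H_1$, $b\in H_3$ and $\gamma>0$,*
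$$\|x-\gamma A^*(Ax-b)\|^2\le\|x\|^2-\gamma\|Ax\|^2+\gamma\|b\|^2-\gamma(1-\gamma\lambda_A)\|Ax-b\|^2.$$
*The same holds for $B$.*

*Proof.* Expand the square and use $2\langle Ax,Ax-b\rangle=\|Ax\|^2+\|Ax-b\|^2-\|b\|^2$. ∎

**Lemma 2.2.** *For each $\delta>0$ there is $K>0$ such that, for all $z$,*
$$2\langle z_0-p,Tz-p\rangle\le\delta(1+\|z-p\|^2)+K(\|z-Tz\|^2+\|Gz\|^2).$$

*Proof.* Otherwise let $z^j$ violate the inequality with $K=j$. Since $\|Tz^j-p\|\le\|z^j-p\|$, the sequence is bounded, $z^j-Tz^j\to0$ and $Gz^j\to0$. A weak cluster point $z$ lies in $\Omega$ and satisfies $2\langle z_0-p,z-p\rangle\ge\delta$. This contradicts $p=P_\Omega z_0$. ∎

The next lemma is a variant of Xu's lemma [16] that does not assume boundedness.

**Lemma 2.3.** *Let $\alpha_n\in[0,1]$, $\sum\alpha_n=\infty$, $\theta>0$, $s_n\ge0$ and $\bar s_n=1+\max_{k\le n}s_k$. Suppose that for every $\delta>0$ there are numbers $U_n\ge s_n$ such that*
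$$(1+\theta\alpha_n)U_{n+1}\le U_n+\delta\alpha_n\bar s_n\quad\text{for all large }n.$$
*Then $s_n\to0$.*

*Proof.* The number $U_{n+1}$ is at most a convex combination of $U_n$ and $\delta\bar s_n/\theta$. The weights $\theta\alpha_n/(1+\theta\alpha_n)$ of the second term have infinite sum.

Take $\delta=\theta/2$, and let the inequality hold for $n\ge N$. Induction gives $U_n\le\max\{1,U_N,s_1,\dots,s_N\}$ for $n\geq N$, so $\{\bar s_n\}$ is bounded. For arbitrary $\delta$ we then get $\limsup s_n\le\delta\sup_n\bar s_n/\theta$. ∎

**Lemma 2.4.** *Let $C\subseteq D$ be closed convex sets, let $f$ be $\beta$-inverse strongly monotone on $D$, and let $VI(C,f)\ne\emptyset$. For $0<\lambda<2\beta$, the mapping $T=P_C(I-\lambda f)P_D$ is nonexpansive, has property (Q), and satisfies $F(T)=VI(C,f)$.*

*Proof.* The three factors are nonexpansive, and the fixed point set is given by the characterization of $P_C$. Let $q\in F(T)$, $x'=P_Dx$ and $g=\lambda(fx'-fq)$. Firm nonexpansiveness of the projections and the assumption on $f$ give
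$$\|Tx-q\|^2\le\|x-q\|^2-\|x-x'\|^2-(2\beta/\lambda-1)\|g\|^2-\|x'-g-Tx\|^2.$$
The last three vectors add up to $x-Tx$, which proves (Q). ∎

Taking $D$ to be the whole space gives the mappings of Theorem 1.1. Taking $D=C$ covers mappings defined only on $C$.

**Lemma 2.5** (See [17]). *Let $N$ be a nonexpansive self-mapping of a Hilbert space with $F(N)\ne\emptyset$. The unique solution of $\zeta=\alpha z_0+(1-\alpha)N\zeta$ converges strongly to $P_{F(N)}z_0$ as $\alpha\downarrow0$.*

**Lemma 2.6** (See [18]). *Let $Z_n,\nu_n\ge0$ be integrable, with $Z_n$ adapted to a filtration $\{\mathcal F_n\}$. If $\mathbb E[Z_{n+1}|\mathcal F_n]\le Z_n+\mathbb E[\nu_n|\mathcal F_n]$ and $\sum\mathbb E\nu_n<\infty$, then $Z_n$ converges almost surely.*

We now describe the delays. In (1.1) only $\sigma_n$ and $\tau_n$ may be random. Let $\{\mathcal F_n\}$ be a filtration for which they are $\mathcal F_{n+1}$-measurable. Then $z_n$ is $\mathcal F_n$-measurable and takes finitely many values. Each of the following conditions is imposed on $\tau_n$ as well as on $\sigma_n$.

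**(D1)** For $k\le n$, the event $\{\sigma_n=k\}$ is independent of $\mathcal F_k$.

**(D2)** $\sum_{n\ge k}\gamma_n\mathbb P(\sigma_n=k)\le\gamma_k$ for all large $k$.

**(D3)** $\mathbb P(n-\sigma_n\ge j)\le q_j$ for all $n,j\ge1$, where $\sum q_j<\infty$.

For constant $\gamma_n$, condition (D2) says that each late message is read at most once on average.

We say that the delays have *fixed laws* $d,d'$ if $\sigma_n$ and $\tau_n$ are distributed as $\max\{1,n-d\}$ and $\max\{1,n-d'\}$, where $d,d'$ are random nonnegative integers. In this case (D2) holds for every constant step, and (D3) holds if $\mathbb Ed,\mathbb Ed'<\infty$.

**Example 2.7.** i) *Independent delays.* Let the pairs $(d_n,d_n')$ be independent and identically distributed (i.i.d.). Put $\sigma_n=\max\{1,n-d_n\}$ and $\tau_n=\max\{1,n-d'_n\}$. The laws are fixed, and (D1) holds with $\mathcal F_k$ generated by the pairs of index less than $k$.

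ii) *A channel with losses.* Suppose that $By_k$ and $Ax_k$ need $\ell_k,\ell_k'\in\{0,1,\dots,\infty\}$ steps to arrive, where $\infty$ means loss. Let the pairs $(\ell_k,\ell'_k)$ be i.i.d., each entry being finite with positive probability. Each agent uses the newest vector it has received:
$$\sigma_n=\max(\{1\}\cup\{k:k+\ell_k\le n\}),$$
and similarly for $\tau_n$. The event $\{\sigma_n=k\}$ depends only on $\ell_k,\dots,\ell_n$, so (D1) holds as in i). Moreover,
$$\mathbb P(n-\sigma_n\ge j)=\prod_{i=0}^{j-1}\mathbb P(\ell_1>i)\qquad(j<n).$$
These products decay geometrically. Thus the delays have fixed laws of finite mean, with no moment assumption on the transit times.

## 3. Main Results

**Theorem 3.1.** *Let $T_1,T_2$ have property (Q), and let $\Omega\ne\emptyset$. Let $\{(x_n,y_n)\}$ be generated by (1.1) from $u,x_1\in H_1$ and $v,y_1\in H_2$. Assume (D1)–(D3) and the following conditions:*

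*i) $\alpha_n\in[0,1]$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$;*

*ii) there is $\varepsilon\in(0,1)$ such that, for each $n$, we have $\gamma_n\in[\varepsilon,1/\varepsilon]$ and either*
$$\gamma_nL\le1-\varepsilon,\qquad\text{or}\qquad\sigma_n=\tau_n=n\ \text{ almost surely and }\ \gamma_n(\lambda_A+\lambda_B)\le2-2\varepsilon.$$

*Then*
$$\mathbb E\|(x_n,y_n)-P_\Omega(u,v)\|^2\to0\qquad\text{and}\qquad\sum_{k\le n}\mathbb E\|Ax_k-By_k\|^2=o\Big(\sum_{k\le n}\alpha_k\Big).$$
*In particular, this holds for the SEVIP with inverse strongly monotone $A^i$ and the mappings $T_i$ of Lemma 2.4.*

*Proof.* Put $s_n=\mathbb E\|z_n-p\|^2$, $\bar s_n=1+\max_{1\le k\le n}s_k$, and
$$\begin{aligned}a_n&=\mathbb E\|A(x_n-x^*)\|^2,\qquad b_n=\mathbb E\|B(y_n-y^*)\|^2,\\ \pi_{n,k}&=\gamma_n\big(\mathbb P(\sigma_n=k)\,b_k+\mathbb P(\tau_n=k)\,a_k\big),\\ \rho_n&=\mathbb E\big(\|Ax_n-By_{\sigma_n}\|^2+\|Ax_{\tau_n}-By_n\|^2+\|w_n-Tw_n\|^2\big).\end{aligned}$$
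The letter $M$ denotes constants independent of $n$ and of the number $\delta$ chosen below. Constants $M_\delta$ may depend on $\delta$.

*Step 1: an energy inequality.* Apply Lemma 2.1 with $x=x_n-x^*$ and $b=B(y_{\sigma_n}-y^*)$, and likewise to the second component. Here $Ax-b=Ax_n-By_{\sigma_n}$, because $Ax^*=By^*$. By (D1),
$$\mathbb E\|B(y_{\sigma_n}-y^*)\|^2=\sum_{k\le n}\mathbb P(\sigma_n=k)b_k.$$
In the second alternative of ii) the two mismatches coincide. So in both alternatives
$$\begin{aligned}\mathbb E\|w_n-p\|^2\le{}&s_n-\gamma_n(a_n+b_n)+\sum_{k\le n}\pi_{n,k}\\&-\varepsilon^2\,\mathbb E\big(\|Ax_n-By_{\sigma_n}\|^2+\|Ax_{\tau_n}-By_n\|^2\big).\end{aligned}$$
Hence $\mathbb E\|w_n-p\|^2\le M\bar s_n$. With $c=\min\{\varepsilon^2,\kappa\}$, property (Q) gives
$$\mathbb E\|Tw_n-p\|^2\le s_n-\gamma_n(a_n+b_n)+\sum_{k\le n}\pi_{n,k}-c\rho_n.\tag{3.1}$$

Square the identity $z_{n+1}-p=(1-\alpha_n)(Tw_n-p)+\alpha_n(z_0-p)$ and multiply by $1+\alpha_n$. This gives
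$$(1+\alpha_n)s_{n+1}\le\mathbb E\|Tw_n-p\|^2+\alpha_n\chi_n,\tag{3.2}$$
where
$$\chi_n=2(1-\alpha_n^2)\,\mathbb E\langle z_0-p,Tw_n-p\rangle+2\alpha_n\|z_0-p\|^2.$$

Define
$$V_n=s_n+\sum_{m\ge n}\sum_{k<n}\pi_{m,k},$$
which is finite by (D3). Then
$$V_{n+1}-s_{n+1}=V_n-s_n-\sum_{k\le n}\pi_{n,k}+\sum_{m\ge n}\pi_{m,n}.$$
By (D2), the last sum is at most $\gamma_n(a_n+b_n)$ for large $n$. Together with (3.1) and (3.2), this yields, for large $n$,
$$V_{n+1}+\alpha_ns_{n+1}\le V_n-c\rho_n+\alpha_n\chi_n.\tag{3.3}$$

*Step 2: the current mismatch.* Fix $\delta\in(0,1/2)$ and choose $J\ge1$ with $\sum_{j\ge J}q_j\le\delta$. For $n>J$ put
$$R_n=\sum_{j=n-J}^n\rho_j,\qquad W_n=R_n+\bar s_n\sum_{j=n-J}^n\alpha_j^2.$$
We have $\mathbb E\|w_j-z_j\|^2\le M\rho_j$ and
$$z_{j+1}-z_j=\alpha_j(z_0-Tw_j)+(Tw_j-w_j)+(w_j-z_j).$$
Consequently,
$$\mathbb E\|z_k-z_l\|^2\le M_\delta W_n\qquad(n-J\le k,l\le n+1).\tag{3.4}$$

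Since $q_J\le1/2$, some $k\in(n-J,n]$ satisfies $\mathbb P(\sigma_n=k)\ge1/(2J)$. For this $k$, condition (D1) gives
$$\frac1{2J}\mathbb E\|Gz_k\|^2\le\mathbb E\big(\mathbf 1_{\{\sigma_n=k\}}\|Ax_k-By_k\|^2\big)\le2\rho_n+2L\,\mathbb E\|z_n-z_k\|^2.$$
By (3.4) it follows that
$$\mathbb E\|Gz_n\|^2+\mathbb E\|Gw_n\|^2\le M_\delta W_n.\tag{3.5}$$
Lemma 2.2, applied at $w_n$, now shows that for large $n$
$$\chi_n\le M\delta\bar s_n+M_\delta W_n.\tag{3.6}$$

*Step 3: the energy in transit.* We have
$$\pi_{m,k}\le M\big(\mathbb P(\sigma_m=k)+\mathbb P(\tau_m=k)\big)s_k.$$
By (D3),
$$\sum_{m>n}\mathbb P(\sigma_m\le n)\le\sum_{j\ge1}q_j,\qquad\sum_{m>n}\mathbb P(\sigma_m<n-J)\le\delta,\tag{3.7}$$
and the same holds for $\tau_m$.

In the definition of $V_{n+1}$, use $s_k\le\bar s_n$ for $k<n-J$. For the other $k$, use $s_k\le2s_{n+1}+M_\delta W_n$, which follows from (3.4). We obtain a number $\theta\in(0,1]$, independent of $\delta$, such that
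$$\theta V_{n+1}\le s_{n+1}+M\delta\bar s_n+M_\delta W_n.\tag{3.8}$$

Combine (3.3), (3.6) and (3.8), and note that $M_\delta\sum_{j=n-J}^n\alpha_j^2\le\delta$ eventually. Thus, for large $n$,
$$(1+\theta\alpha_n)V_{n+1}\le V_n-c\rho_n+M_\delta\alpha_nR_n+M\delta\alpha_n\bar s_n.\tag{3.9}$$

*Step 4: convergence.* Put
$$N_n=\frac c{J+1}\sum_{i=1}^J(J+1-i)\rho_{n-i},\qquad U_n=V_n+N_n\ge s_n.$$
Then $N_{n+1}-N_n=c\rho_n-cR_n/(J+1)$ and $N_{n+1}\le cR_n$. So (3.9) implies
$$(1+\theta\alpha_n)U_{n+1}\le U_n+\Big((M_\delta+c)\alpha_n-\frac c{J+1}\Big)R_n+M\delta\alpha_n\bar s_n.$$
The coefficient of $R_n$ is eventually negative. Since $\delta$ is arbitrary, Lemma 2.3 gives $s_n\to0$.

It follows that $Tw_n\to p$ in mean square, so $\chi_n\to0$. Summing (3.3) gives $\sum_{k\le n}\rho_k=o(\sum_{k\le n}\alpha_k)$. The second assertion now follows from (3.5), with one fixed $\delta$. ∎

In the next two theorems the $T_i$ are nonexpansive and $\gamma_n=\gamma$, where $\gamma>0$ and $\gamma L<1$. Put $\Gamma=I-\gamma G^*G$. Since $\gamma\|G\|^2<2$, both $\Gamma$ and $T\Gamma$ are nonexpansive. By Lemma 2.1,
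$$\|T\Gamma z-p\|^2\le\|z-p\|^2-2\gamma(1-\gamma L)\|Gz\|^2,$$
and therefore $F(T\Gamma)=\Omega$.

**Theorem 3.2.** *Let $T_1,T_2$ be nonexpansive with property (Q), let $\Omega\neq\emptyset$, and let $\gamma_n=\gamma>0$ with $\gamma L<1$. Suppose that the delays satisfy (D1) and have fixed laws $d,d'$ of finite mean. Let $\alpha_n\in(0,1)$ be nonincreasing, with $\alpha_n\to0$ and*
$$\sup_n\,(1/\alpha_{n+1}-1/\alpha_n)<\infty.$$
*Then, almost surely, the sequence (1.1) converges strongly to $P_\Omega(u,v)$. The weights $\alpha_n=(n+1)^{-r}$, $0<r\le1$, are admissible.*

*Proof.* The assumptions imply $\sum\alpha_n=\infty$, so Theorem 3.1 applies. Let $\zeta_n=(\xi_n,\eta_n)$ solve
$$\zeta_n=\alpha_nz_0+(1-\alpha_n)T\Gamma\zeta_n.$$
By Lemma 2.5, $\zeta_n\to p$. Hence $e_n=\|z_n-\zeta_n\|^2$ satisfies $\mathbb Ee_n\to0$.

Put $t_n=1/\alpha_n-1$ and $h_n=\|\zeta_n-z_0\|^2$. We have $(I-T\Gamma)\zeta_n=(z_0-\zeta_n)/t_n$, and $I-T\Gamma$ is monotone. Therefore
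$$\langle t_n(\zeta_k-z_0)-t_k(\zeta_n-z_0),\zeta_n-\zeta_k\rangle\ge0,$$
which is equivalent to
$$(t_n+t_k)\|\zeta_n-\zeta_k\|^2\le(t_n-t_k)(h_n-h_k).$$
So the bounded sequence $\{h_n\}$ is nondecreasing. For $k\le n$ we have $t_n-t_k\le M(n-k)$ and $1/t_k\le M\alpha_k$, whence
$$\|\zeta_n-\zeta_k\|^2\le M\omega_{n,k}(h_n-h_k),\qquad\omega_{n,k}=\min\{1,(n-k)\alpha_k\}.\tag{3.10}$$

Put
$$f_k=\gamma\|A(x_k-\xi_k)\|^2,\qquad g_k=\gamma\|B(y_k-\eta_k)\|^2,\qquad c_{n,k}=1+\frac{\omega_{n,k}}{1+\mathbb Ed+\mathbb Ed'}.$$
Then $f_k+g_k\le e_k$ and $c_{n,k}\le2$. Young's inequality with parameter $c_{n,k}-1$, together with (3.10), gives
$$\gamma\|B(y_k-\eta_n)\|^2\le c_{n,k}g_k+M(h_n-h_k)\qquad(k\le n),$$
the case $k=n$ being trivial. The analogous bound holds for $A$.

Now
$$z_{n+1}-\zeta_{n+1}=(1-\alpha_n)(Tw_n-T\Gamma\zeta_n)+(\zeta_n-\zeta_{n+1}).$$
Use (2.1) and (3.10), and apply Lemma 2.1 to both components of $w_n-\Gamma\zeta_n$. We get
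$$(1+\alpha_n)e_{n+1}\le e_n-f_n-g_n+c_{n,\sigma_n}g_{\sigma_n}+c_{n,\tau_n}f_{\tau_n}+\nu_n,\tag{3.11}$$
where $\nu_n=M(2h_{n+1}-h_{\sigma_n}-h_{\tau_n})$. For each $j\ge0$,
$$\sum_n\big(h_{n+1}-h_{\max\{1,n-j\}}\big)\le(j+1)\sup_nh_n.$$
Since $d$ and $d'$ have finite means, $\sum\mathbb E\nu_n<\infty$.

Define
$$Y_n=\sum_{m\ge n}\big(\mathbf 1_{\{\sigma_m<n\}}c_{m,\sigma_m}g_{\sigma_m}+\mathbf 1_{\{\tau_m<n\}}c_{m,\tau_m}f_{\tau_m}\big).$$
By (D1),
$$\mathbb EY_n\le2\sum_{m\ge n}\sum_{k<n}\big(\mathbb P(\sigma_m=k)+\mathbb P(\tau_m=k)\big)\mathbb Ee_k.$$
The right side is finite, and it tends to $0$ by (3.7) and $\mathbb Ee_k\to0$. Also,
$$\begin{aligned}Y_{n+1}={}&Y_n-c_{n,\sigma_n}g_{\sigma_n}-c_{n,\tau_n}f_{\tau_n}\\&+g_n\sum_{m\ge n}\mathbf 1_{\{\sigma_m=n\}}c_{m,n}+f_n\sum_{m\ge n}\mathbf 1_{\{\tau_m=n\}}c_{m,n}.\end{aligned}$$
For $n\ge2$, condition (D1) shows that the first of these two sums has conditional expectation
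$$\sum_{j\ge0}\mathbb P(d=j)\,c_{n+j,n}\le1+\alpha_n$$
given $\mathcal F_n$. The second has the same bound.

Put $Z_n=(1+\alpha_n)e_n+\mathbb E[Y_n|\mathcal F_n]$. Adding (3.11) to the identity for $Y_{n+1}$, and using $\alpha_{n+1}\le\alpha_n$, we obtain
$$\mathbb E[Z_{n+1}|\mathcal F_n]\le Z_n+\mathbb E[\nu_n|\mathcal F_n]\qquad(n\ge2).$$
By Lemma 2.6, $Z_n$ converges almost surely. Since $\mathbb EZ_n\to0$, Fatou's lemma shows that the limit is $0$. Hence $e_n\to0$ and $z_n\to p$ almost surely. ∎

**Theorem 3.3.** *Let $T_i$, $\Omega$ and $\gamma$ be as in Theorem 3.2, and let $\alpha_n=(n+1)^{-r}$ with $0<r<1$. Suppose that $\sigma_n,\tau_n$ are deterministic and*
$$\sigma_{n+1}-\sigma_n,\ \tau_{n+1}-\tau_n\in\{0,1\},\qquad n-\sigma_n=o(n^{1-r}),\qquad n-\tau_n=o(n^{1-r}).$$
*Then the sequence (1.1) converges strongly to $P_\Omega(u,v)$.*

*Proof.* Let $z_1'=z_1$ and $z'_{n+1}=\alpha_nz_0+(1-\alpha_n)T\Gamma z_n'$. By Theorem 3.1, $z_n'\to p$. In this proof put $s_n=\|z_n-z_n'\|$ and $\bar s_n=1+\max_{1\le k\le n}s_k$. Then $\|z_0-Tw_n\|\le M\bar s_n$.

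Write $\Delta z_n=z_{n+1}-z_n$, and similarly for other sequences. Since
$$\Delta z_{n+1}=(1-\alpha_{n+1})(Tw_{n+1}-Tw_n)+(\alpha_{n+1}-\alpha_n)(z_0-Tw_n),$$
inequality (2.1) gives
$$(1+\alpha_{n+1})\|\Delta z_{n+1}\|^2\le\|\Delta w_n\|^2+M\bar s_n^2n^{-2-r}.$$

Define
$$\Phi_n=\|\Delta z_n\|^2+\gamma\sum_{k=\sigma_n}^{n-1}\|B\Delta y_k\|^2+\gamma\sum_{k=\tau_n}^{n-1}\|A\Delta x_k\|^2.$$
Apply Lemma 2.1 to $\Delta u_n$, with $x=\Delta x_n$ and $b=B(y_{\sigma_{n+1}}-y_{\sigma_n})$. Because $\sigma_{n+1}-\sigma_n\in\{0,1\}$, we have
$$\|b\|^2=\sum_{\sigma_n\le k<\sigma_{n+1}}\|B\Delta y_k\|^2.$$
Treating $\Delta v_n$ in the same way, we get
$$\Phi_{n+1}+\alpha_{n+1}\|\Delta z_{n+1}\|^2\le\Phi_n+M\bar s_n^2n^{-2-r}.\tag{3.12}$$

Let $j_n=1+\max\{n-\sigma_n,n-\tau_n\}$, so that $j_n/n=o(\alpha_n)$. Since $\gamma L<1$,
$$\Phi_n\le\sum_{k=n-j_n+1}^n\|\Delta z_k\|^2.$$
Summing (3.12) over the indices $n-j_n,\dots,n-1$ therefore gives, for large $n$,
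$$(1+\alpha_n)\Phi_n\le\Phi_{n-j_n}+Mj_n\bar s_n^2n^{-2-r}.$$

Put $\phi_n=n^{1+r}\Phi_n/\bar s_n^2$. As $(n/(n-j_n))^{1+r}=1+o(\alpha_n)$, we eventually have
$$(1+\alpha_n)\phi_n\le(1+\alpha_n/2)\phi_{n-j_n}+\alpha_n/2.$$
Thus $\phi_n\le\max\{1,\phi_{n-j_n}\}$, and $\{\phi_n\}$ is bounded. By the Cauchy–Schwarz inequality,
$$\|w_n-\Gamma z_n\|^2\le\gamma\|B(y_n-y_{\sigma_n})\|^2+\gamma\|A(x_n-x_{\tau_n})\|^2\le j_n\Phi_n=o(\alpha_n^2)\,\bar s_n^2.$$

Finally, $s_{n+1}\le(1-\alpha_n)(s_n+\|w_n-\Gamma z_n\|)$, so
$$(1+\alpha_n)s_{n+1}\le s_n+o(\alpha_n)\bar s_n.$$
Lemma 2.3 gives $s_n\to0$. ∎

**Remark 3.4.** i) If $\sigma_n=\tau_n=n$, then (D1)–(D3) hold for every $\{\gamma_n\}$. So Theorem 3.1 contains Theorem 1.1, with its whole range of steps.

ii) Theorems 3.1 and 3.2 apply to the channel of Example 2.7 ii), with any constant step satisfying $\gamma L<1$, however close to one the loss probability is.

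iii) Theorem 3.3 covers arbitrary finite transit times $\ell_k,\ell_k'=o(k^{1-r})$, even if an adversary chooses them. Each agent moves to the next message when it has arrived, and otherwise reuses the last one. The delay can increase to a value $j$ only while the agent awaits a message with transit time at least $j$. Hence $n-\sigma_n\le\max_{k\le n}\ell_k$, and similarly for $\tau_n$.

The following examples are instances of the SEVIP with $C_i=H_i$, $u=v=0$, $\lambda_i=1$ and $A^i=I-T_i$, so that $p=0$. Each $T_i$ is either $I$ or linear of norm $t<1$. In the latter case $A^i$ is $1/(1+t)$-inverse strongly monotone, so Lemma 2.4 applies.

**Example 3.5** (the size of the delays). Let $H_i=\mathbb R$, $A=B=T_i=I$, $\gamma=1/2$, $x_1=y_1=1$ and $\tau_n=\sigma_n$. Then $x_n=y_n\ge0$ and
$$x_{n+1}=(1-\alpha_n)(x_n+x_{\sigma_n})/2.$$

i) Take i.i.d. delays with any law $d$ of infinite mean. By the second Borel–Cantelli lemma, $\sigma_n=1$ infinitely often, almost surely. So $\limsup x_n\ge1/2$ almost surely, whenever $\alpha_n\to0$.

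Next take $\alpha_n=\frac12\mathbb P(d\ge n-1)$, which satisfies condition i) of Theorem 3.1. If $\mathbb Ex_k\ge1/3$ for $k\le n$, then
$$\mathbb Ex_{n+1}\ge\tfrac13(1-\alpha_n)(1+2\alpha_n)\ge\tfrac13.$$
So mean square convergence fails too. Thus, for i.i.d. delays, a finite mean is necessary in both Theorem 3.1 and Theorem 3.2.

ii) Take $\alpha_n=(n+1)^{-r}$, $0<r<1$, and deterministic delays with $n-\sigma_n\ge n^{1-r}\log^2n$ for large $n$. Put $\psi_n=1+(\log(n+1))^{-1/2}$. By convexity,
$$\psi_{\sigma_n}-\psi_n\ge\frac{n-\sigma_n}{2(n+1)(\log(n+1))^{3/2}},$$
so $(\psi_{\sigma_n}-\psi_n)/\alpha_n\to\infty$. Hence there is $N$ such that $(1-\alpha_n)(\psi_n+\psi_{\sigma_n})/2\ge\psi_{n+1}$ for $n\ge N$. Induction gives $x_n\ge\psi_n\min_{k\le N}(x_k/\psi_k)$, so $x_n\not\to0$. Thus the exponent in Theorem 3.3 is sharp.

**Example 3.6** (the step bound). Let $H_i=\mathbb R$, $Ax=ax$ and $By=by$ with $a>b>0$. Take any $\gamma$ with
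$$1/L=1/a^2<\gamma<2/(a^2+b^2).$$
The matrix
$$N=\begin{pmatrix}\gamma a^2-1&\gamma ab\\ \gamma ab&1-\gamma b^2\end{pmatrix}$$
has positive entries, and $\det(I-N)=2\gamma b^2(1-\gamma a^2)<0$. So it has a positive eigenvector $(\xi,\eta)$ with eigenvalue $\mu>1$.

Choose $t\in(1/\mu,1)$, $T_1=tI$ and $T_2=-tI$. Let $\sigma_n=\max\{1,n-1\}$, $\tau_n=n$, $x_1=-1$, $y_1=0$, and let $\alpha_n\in[0,1)$ tend to $0$. The numbers $X_n=(-1)^nx_n$ and $Y_n=(-1)^ny_n$, with $Y_0=0$, satisfy
$$\begin{aligned}X_{n+1}&=(1-\alpha_n)t\big((\gamma a^2-1)X_n+\gamma abY_{n-1}\big),\\ Y_{n+1}&=(1-\alpha_n)t\big(\gamma abX_n+(1-\gamma b^2)Y_n\big).\end{aligned}$$
Thus $m_n=\min\{X_n/\xi,Y_n/\eta\}$ is positive for $n\ge2$, and
$$m_{n+1}\ge(1-\alpha_n)t\mu\min\{m_n,m_{n-1}\}.$$
Hence $m_n\to\infty$. A delay of one step can therefore cause divergence at every step size that Theorem 1.1 allows above $1/L$.

**Example 3.7** (conditions (D1) and (D2)). Fix any $\gamma\in(0,1/2]$, and let $\alpha_n\in[0,1/2]$ tend to $0$. Let $H_1=H_2=\mathbb R^2$, let $A=B$ be the first coordinate, and put $\Pi=A^*A$. Let $T_i=tO$, where $1/2<t<1$ and $O$ is a rotation whose angle has cosine $-\gamma/2$.

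Let $x_1=y_1$, and let $\sigma_n=\tau_n$ be the largest odd integer not exceeding $n$. With $t_n=(1-\alpha_n)t$, we have for odd $n$
$$x_{n+2}=N_nx_n,\qquad N_n=t_{n+1}O\big(t_n(I-\gamma\Pi)O+\gamma\Pi\big).$$
These matrices are invertible, since $\det N_n=t_{n+1}^2t_n((1-\gamma)t_n-\gamma^2/2)>0$.

Replacing $t_n$ and $t_{n+1}$ by $1$ gives a matrix $N$ with
$$\det N=1-\gamma-\gamma^2/2\in(0,1),\qquad\det(I+N)=-\gamma^3/2<0.$$
So $N$ has one eigenvalue below $-1$ and one in $(-1,0)$. For $t$ close to $1$, the same is true of $\lim N_n$. Let $(\xi,\eta)$ be the corresponding eigencoordinates of $\lim N_n$. For large $n$, the matrix $N_n$ preserves the cone $|\eta|\le|\xi|$, and on it multiplies $|\xi|$ by at least a fixed factor greater than one. By invertibility, some $x_1$ gives an unbounded sequence.

Here (D1) and (D3) hold, so (D2) cannot be omitted. If one toss of a fair coin chooses between this pattern and the analogous pattern of even indices (with $\sigma_1=\tau_1=1$), then (D2) and (D3) hold and convergence still fails. So (D1) cannot be omitted either.

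## 4. Application

Since Theorem 3.1 needs only property (Q), it applies to other classes of mappings.

### 4.1. Pseudomonotone Variational Inequalities

A mapping $f$ is pseudomonotone if $\langle fx,y-x\rangle\ge0$ implies $\langle fy,y-x\rangle\ge0$. We use the mapping of Tseng [19]. Given $x$, put $y(\lambda)=P_C(x-\lambda fx)$. Let $\lambda$ be the largest number in $\{1,\frac12,\frac14,\dots\}$ such that $y=y(\lambda)$ satisfies $\lambda\|fx-fy\|\le\frac12\|x-y\|$, and set
$$Tx=y-\lambda(fy-fx).\tag{4.1}$$

**Theorem 4.1.** *For $i=1,2$, let $A^i:H_i\to H_i$ be pseudomonotone and uniformly continuous on bounded sets, with $\|A^ix\|\le\liminf\|A^ix^j\|$ whenever $x^j\rightharpoonup x$. Suppose that the SEVIP has a solution, and define $T_i$ by (4.1) from $A^i$ and $C_i$. Under (D1)–(D3) and conditions i), ii) of Theorem 3.1, the sequence (1.1) converges in mean square to the solution nearest to $(u,v)$.*

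*Proof.* We verify (Q) by the usual arguments, writing $f=A^i$ and $C=C_i$. Monotonicity of the normal cone of $C$ shows that $\|x-y(\lambda)\|$ is nondecreasing in $\lambda$, while $\|x-y(\lambda)\|/\lambda$ is nonincreasing.

The search for $\lambda$ terminates. This is clear if $x=y(1)$ or $x\notin C$. Otherwise $fy(\lambda)\to fx$ as $\lambda\to0$, while $\|x-y(\lambda)\|/\lambda\ge\|x-y(1)\|>0$.

We have $\frac12\|x-y\|\le\|x-Tx\|\le\frac32\|x-y\|$, so $F(T)=VI(C,f)$. For $q\in VI(C,f)$, the projection inequality and pseudomonotonicity give
$$\|Tx-q\|^2\le\|x-q\|^2-\tfrac34\|x-y\|^2-2\lambda\langle fy,y-q\rangle\le\|x-q\|^2-\tfrac13\|x-Tx\|^2.$$

Let $x^j\rightharpoonup x$ and $x^j-Tx^j\to0$, with associated steps $\lambda_j$ and points $y^j$. Then $x^j-y^j\to0$ and $x\in C$. If $\lambda_j<1$, the point $\tilde y^j$ rejected at $2\lambda_j$ satisfies
$$\|x^j-\tilde y^j\|\le2\|x^j-y^j\|,\qquad\|x^j-y^j\|/\lambda_j\le4\|fx^j-f\tilde y^j\|.$$
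By uniform continuity, $\|x^j-y^j\|/\lambda_j\to0$ and $fx^j-fy^j\to0$. The projection inequality then gives
$$\limsup_j\langle fy^j,y^j-c\rangle\le0\qquad(c\in C).$$

Suppose that $x\notin VI(C,f)$. By continuity, some $c\in C$ satisfies $\langle fc,x-c\rangle>0$. Then there is $\delta>0$ such that $\langle fc',y^j-c'\rangle>0$ for all $c'$ with $\|c'-c\|\le\delta$, once $j$ is large. Pseudomonotonicity yields $\delta\|fy^j\|\le\langle fy^j,y^j-c\rangle$. So $fy^j\to0$ and $fx=0$, a contradiction. Thus (Q) holds, and Theorem 3.1 applies. ∎

### 4.2. Split Equality Fixed Point Problem

**Theorem 4.2.** *Let $S_i:H_i\to H_i$ be quasi-nonexpansive with $I-S_i$ demiclosed at $0$. Suppose that $\Omega=\{(x,y)\in F(S_1)\times F(S_2):Ax=By\}$ is nonempty, and put $T_i=(I+S_i)/2$. Under the conditions on delays and parameters in Theorem 3.1, the sequence (1.1) converges to $P_\Omega(u,v)$ in mean square. If the $S_i$ are nonexpansive, Theorems 3.2 and 3.3 also apply under their respective conditions.*

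*Proof.* We have $F(T_i)=F(S_i)$ and $I-T_i=(I-S_i)/2$. The parallelogram law gives (Q) with $\kappa=1$. If $S_i$ is nonexpansive, so is $T_i$. ∎

### 4.3. Null Point Problem of Maximal Monotone Operators

**Theorem 4.3.** *Let $M_i$ be a maximal monotone, possibly set-valued, operator on $H_i$. Suppose that $\Omega=\{(x,y):0\in M_1x,\ 0\in M_2y,\ Ax=By\}$ is nonempty, and put $T_i=(I+\lambda_iM_i)^{-1}$ with $\lambda_i>0$. Then the conclusions of Theorems 3.1–3.3 hold under their respective conditions on delays and parameters.*

*Proof.* The resolvent $T_i$ is firmly nonexpansive on $H_i$, with $F(T_i)=M_i^{-1}(0)$ [15]. So it is nonexpansive and has property (Q). ∎

## 5. Conclusion

The Halpern-type method for the SEVIP does not require the two agents to wait for each other. For inverse strongly monotone mappings, a constant step with $\gamma L<1$ and i.i.d. delays, it converges in mean square for all consistent problems and all weights with $\alpha_n\to0$ and $\sum\alpha_n=\infty$, provided that the mean delay is finite. No delay law of infinite mean is admissible.

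Some restrictions remain. The method needs an upper bound on $\|A\|$ and $\|B\|$. Almost sure convergence is proved only for nonexpansive $T_i$ and regular weights. For deterministic delays, a logarithmic gap remains between Theorem 3.3 and Example 3.5 ii).

## References

[1] Y. Censor, T. Elfving, A multiprojection algorithm using Bregman projections in a product space, Numer. Algorithms 8 (1994) 221–239.

[2] A. Moudafi, E. Al-Shemas, Simultaneous iterative methods for split equality problem, Trans. Math. Program. Appl. 1 (2013) 1–11.

[3] Y. Censor, A. Gibali, S. Reich, Algorithms for the split variational inequality problem, Numer. Algorithms 59 (2012) 301–323.

[4] C. Chaichuay, A. Kangtunyakarn, The method for solving the split equality variational inequality problem and application, Thai J. Math. 19 (2) (2021) 635–652.

[5] B. Halpern, Fixed points of nonexpanding maps, Bull. Amer. Math. Soc. 73 (1967) 957–961.

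[6] K.M.T. Kwelegano, H. Zegeye, O.A. Boikanyo, An iterative method for split equality variational inequality problems for non-Lipschitz pseudomonotone mappings, Rend. Circ. Mat. Palermo (2) 71 (2022) 325–348.

[7] A.O.-E. Owolabi, T.O. Alakoya, O.T. Mewomo, A self-adaptive inertial extragradient method for a class of split pseudomonotone variational inequality problems, Open Math. 21 (2023), doi:10.1515/math-2022-0571.

[8] Z. Peng, Y. Xu, M. Yan, W. Yin, ARock: an algorithmic framework for asynchronous parallel coordinate updates, SIAM J. Sci. Comput. 38 (2016) A2851–A2879.

[9] R. Hannah, W. Yin, On unbounded delays in asynchronous parallel fixed-point algorithms, J. Sci. Comput. 76 (2018) 299–326.

[10] P.L. Combettes, J. Eckstein, Asynchronous block-iterative primal-dual decomposition methods for monotone inclusions, Math. Program. 168 (2018) 645–672.

[11] K. Mishchenko, F. Iutzeler, J. Malick, A distributed flexible delay-tolerant proximal gradient algorithm, SIAM J. Optim. 30 (2020) 933–959.

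[12] X. Wu, C. Liu, S. Magnússon, M. Johansson, Delay-agnostic asynchronous coordinate update algorithm, Proceedings of the 40th International Conference on Machine Learning, 2023.

[13] N. Bastianello, R. Carli, L. Schenato, M. Todescato, Asynchronous distributed optimization over lossy networks via relaxed ADMM: stability and linear convergence, IEEE Trans. Automat. Control 66 (2021) 2620–2635.

[14] N. Chopra, M.W. Spong, Passivity-based control of multi-agent systems, in: Advances in Robot Control, Springer, Berlin, 2006, 107–134.

[15] H.H. Bauschke, P.L. Combettes, Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd ed., Springer, Cham, 2017.

[16] H.K. Xu, Iterative algorithms for nonlinear operators, J. London Math. Soc. 66 (2002) 240–256.

[17] F.E. Browder, Convergence of approximants to fixed points of nonexpansive nonlinear mappings in Banach spaces, Arch. Rational Mech. Anal. 24 (1967) 82–90.

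[18] H. Robbins, D. Siegmund, A convergence theorem for non negative almost supermartingales and some applications, in: Optimizing Methods in Statistics, Academic Press, New York, 1971, 233–257.

[19] P. Tseng, A modified forward-backward splitting method for maximal monotone mappings, SIAM J. Control Optim. 38 (2000) 431–446.
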